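\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb F}
\newcommand{\Fb}{\overline F}
\newcommand{\bch}{\mathrm{BCH}}
\newcommand{\bfs}{\bm s}
\newcommand{\bfu}{\bm u}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal X}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Jac}{Jac}
\allowdisplaybreaks

\title{The Exact Third Generalized Covering Radius of Long Binary Primitive
Triple-Error-Correcting BCH Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the binary primitive triple-error-correcting BCH code \(C_m\)
of length \(2^m-1\) has third generalized covering radius \(R_3(C_m)=10\)
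for every \(m\geq47\). For large \(m\), the value was known to be \(10\) or
\(11\). More generally, we show that \(R_t(C_m)\leq3t+1\) whenever
\(t\geq3\) and \(2^m\geq15^{4t}\). In this range the known bound \(3t+2\),
which is exact at orders one and two, is therefore never attained.
\end{abstract}

\maketitle

\section{Introduction}

Generalized covering radii, introduced by Elimelech, Firer, and
Schwartz~\cite{EFS}, count the parity-check columns needed to generate
several syndromes at once.

\begin{definition}
Fix a full-rank parity-check matrix of a binary linear code \(C\). For a
binary space \(W\) of syndromes, let \(d(W)\) be the least number of columns
whose span contains \(W\). The \(t\)-th generalized covering radius of \(C\)
is
\[
 R_t(C)=\max\{d(W):\dim_{\F_2}W\leq t\}.
\]
\end{definition}

Let \(\bch(e,m)\) be the binary primitive narrow-sense BCH code of length
\(2^m-1\) with designed distance \(2e+1\), and write \(C_m=\bch(3,m)\). For
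\(m\geq5\), the syndromes of \(C_m\) are the vectors of \(\F_{2^m}^3\), and
its columns are
\[
 h(x)=(x,x^3,x^5),\qquad x\in\F_{2^m}^*.
\]
The equality \(R_1(C_m)=5\) is classical~\cite{HB,AM,Hel}. Essayag and
Zabokritskiy~\cite{EZ} proved that \(R_2(C_m)=8\) for all \(m\geq5\), which
meets a lower bound of Yohananov and Schwartz~\cite{YS}.

Higher orders were first studied for \(e=2\), by \"Ozbudak and
\"Ozt\"urk~\cite{OO} and by Xiong and Yip~\cite{XY}. For fixed \(e,t\geq2\)
and large \(m\), the work of Belinsky and Zabokritskiy~\cite{BZ} and of
Xiong, Yip, and Zullo~\cite{XYZ} gives
\begin{equation}\label{eq:known}
 \max\Bigl\{te,\ \sum_{i=0}^{t-1}\Bigl\lceil\frac{2e-1}{2^i}\Bigr\rceil\Bigr\}
 \leq R_t(\bch(e,m))\leq(t+1)e-1.
\end{equation}
This settles order two for long codes. For \(C_m\) the upper bound is
\(3t+2\), and at order three both papers obtain
\[
 10\leq R_3(C_m)\leq11\qquad(m\geq48).
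\]
It is also shown in~\cite{BZ} that \(d(W)=10\) when \(m\geq18\) and \(W\) is
a three-dimensional space of \emph{pure} syndromes, meaning syndromes
\((0,0,\beta)\). The value of \(R_3(C_m)\) is left open there.

We determine this value for long codes, and we lower the bound \(3t+2\) at
every order \(t\geq3\).

\begin{theorem}\label{thm:main}
If \(t\geq3\) and \(2^m\geq15^{4t}\), then
\[
 R_t(\bch(3,m))\leq3t+1.
\]
In particular, \(R_3(\bch(3,m))=10\) for every \(m\geq47\).
\end{theorem}

The lower bound ten is due to~\cite{BZ,XYZ}; the upper bound is what we
prove. It uses \(3t+1\) unknowns for \(3t\) equations, so we need an
absolutely irreducible curve of solutions for each syndrome space. No
computer calculation is involved.

The upper bound in~\eqref{eq:known} comes from representations in which
each column serves either one basis syndrome or all of them. It is
suggested in~\cite[Remark~3.3]{XYZ} that other sharing patterns might do
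better, and our main construction uses all seven patterns on three
syndromes. From~\cite{XYZ} we take the idea of selecting a component by a
rational point at infinity. Here the useful points at infinity are
singular, and they may form a conjugate triple over a cubic extension. The
main new step is a residue calculation that places these three points on one
component. We also use the completing cubics of~\cite{EZ} and, as
in~\cite{BZ}, the independence of their sign characters.

Section~\ref{sec:prelim} reduces the problem to spaces with zero first
coordinate, Section~\ref{sec:zero} treats these spaces, and
Section~\ref{sec:end} completes the proof. Two calculations are placed in
the appendices.

\section{Preliminaries and the structural reduction}\label{sec:prelim}

Put \(q=2^m\) and \(F=\F_q\), and let \(\Fb\) be an algebraic closure. An
extension of \(F\) is \emph{regular} if \(F\) is algebraically closed in it.
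We allow the \emph{locator} \(x\) in \(h(x)\) to be any element of an
extension, including zero. For a polynomial \(g\), we write \(h(g)\) for the
sum of \(h\) over its roots.

Three standard facts will be used. By the BCH bound, a nonempty set of at
most six nonzero locators has nonzero column sum. Scaling all locators by
an element of \(F^*\) does not change the covering problem. Finally, if an
even number of locators have sum zero, then a common translation does not
change their column sum.

Call \(W\) \emph{reduced} if \(d(W')\geq3\dim W'\) for every subspace
\(W'\subseteq W\). The other spaces will be handled by induction. In
Sections~\ref{sec:prelim} and~\ref{sec:zero}, \(W\subseteq F^3\) is reduced
and has dimension \(t\geq3\).

\subsection{Solution curves and completing cubics}

A basis \(\bfs_1,\dots,\bfs_t\) of \(W\) and sets
\(I_1,\dots,I_t\subseteq\{1,\dots,3t+1\}\) define a variety
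\(Z\subseteq\mathbb A^{3t+1}\) by the equations
\(\sum_{j\in I_i}h(x_j)=\bfs_i\). A \emph{solution curve} for \(W\) is a
one-dimensional geometric component of some such \(Z\) that is defined over
\(F\). Suppose that \(Z\) has a nonconstant point over a regular extension
and has dimension one at that point. Then the closure of the point is a
solution curve.

\begin{lemma}[From a curve to columns]\label{lem:count}
If \(W\) has a solution curve and \(q\geq15^{4t}\), then \(d(W)\leq3t+1\).
\end{lemma}

\begin{proof}
By B\'ezout's inequality the curve has degree \(\delta\leq15^t\). Its smooth
projective model has genus at most \((\delta-1)(\delta-2)/2\) and at most
\(\delta\) points at infinity. Since
\(q+1-(\delta-1)(\delta-2)\sqrt q>\delta\), the Hasse--Weil bound gives an
affine \(F\)-point.
\end{proof}

For \(\bfu=(u_1,u_3,u_5)\), put
\[
 D(\bfu)=u_3+u_1^3,\qquad N(\bfu)=u_5+u_1^5,\qquad
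 H(\bfu)=1+N(\bfu)^3/D(\bfu)^5.
\]
By Newton's identities, \(\bfu=\sum_{i=1}^3h(u_1+Y_i)\) holds exactly when
the elementary symmetric functions of the \(Y_i\) satisfy \(e_1=0\),
\(e_3=D\), and \(e_2e_3=N\). Thus, for \(D\neq0\), the \(Y_i\) are the roots
of the separable \emph{completing cubic}
\[
 Y^3+(N/D)Y+D.
\]
The sign character of its Galois group is given by the Artin--Schreier class
of \(H(\bfu)\); see~\cite[Lemma~A.1]{EZ}. Classes are taken modulo elements
\(f^2+f\), and a function with a pole of odd order has nonzero class.

\begin{lemma}[Adjoining triples]\label{lem:regular}
Let \(K\) be regular over \(F\). If the classes of \(r\) completing cubics
over \(K\) are \(\F_2\)-independent over \(\Fb K\), then their joint
splitting field is regular over \(F\).
\end{lemma}

\begin{proof}
Let \(G\subseteq S_3^r\) be the Galois group over \(K\), and \(G_0\) the
group over \(\Fb K\). Both map onto \(C_2^r\), and \(G/G_0\) is cyclic. As a
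\(C_2^r\)-module, \(G\cap C_3^r\) is a sum of nontrivial characters. It
therefore lies in the commutator subgroup of \(G\), hence in \(G_0\). So
\(G=G_0\).
\end{proof}

\subsection{Reduction to zero first coordinate}

For \(\bfs=(s_1,s_3,s_5)\in W\) with \(s_1\neq0\), write
\[
 \bfs=h(g_{\bfs})+(0,0,\kappa(\bfs)),\qquad
 g_{\bfs}(Y)=Y^2+s_1Y+D(\bfs)/s_1.
\]
Call such an \(\bfs\) \emph{good} if \(\kappa(\bfs)\neq0\), and \emph{bad}
otherwise. For bad \(\bfs\), the polynomial \(g_{\bfs}\) is irreducible over
\(F\), because \(W\) is reduced.

Let \(x\) be an indeterminate and put \(H_{\bfs}=H(\bfs+h(x))\). We have
\(D(\bfs+h(x))=s_1g_{\bfs}(x)\), and \(N(\bfs+h(x))\) takes the value
\(\kappa(\bfs)\) at both roots of \(g_{\bfs}\). For good \(\bfs\), these
roots are therefore the finite poles of \(H_{\bfs}\), and both have order
five.

\begin{lemma}[One common locator]\label{lem:one}
Suppose that the first coordinate is not zero on \(W\). After scaling, there
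are linearly independent good elements, including one element \(\bfs\) with
\(s_1=1\), whose classes are independent over \(\Fb(x)\). They can be chosen
to span either \(W\) or a hyperplane \(U\) for which some
\(\bfs'\in W\setminus U\) satisfies one of the following:
\begin{enumerate}
\item[(i)] \(\bfs'\) is pure and \(D(\bfs)\neq0\);
\item[(ii)] \(\bfs'\) is bad and \(g_{\bfs}(s_1')\neq0\).
\end{enumerate}
\end{lemma}

\begin{proof}
View the root pair of \(g_{\bfs}\) as an edge on the vertex set \(\Fb\).
Along a cycle, the projections \((s_1,s_3)\) sum to zero. Good elements with
independent projections therefore give a forest. Their classes are
independent, since a nonempty sum has a pole of order five at a leaf. Let
\(W_0\) be the pure subspace of \(W\).

\emph{The case \(W_0=0\).} Let \(U\) be the span of the good elements. By
the BCH bound, no three bad elements sum to zero. Two bad elements with the
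same first coordinate \(a\) have sum \(h(a)+h(Y^2+aY+\delta)\), where
\(\delta\) is the difference of their two quadratics. The polynomial
\(Y^2+aY+\delta\) splits by the trace criterion. Three such elements would
thus give a plane covered by five columns. Hence at most two bad elements
share a first coordinate.

If the first coordinate has rank one on \(W\), there are at least
\(2^{t-1}-2\geq2^{t-2}\) good elements, so \(\dim U\geq t-1\). The same bound
holds for larger rank. Otherwise some plane would meet both \(U\) and the
kernel of the first coordinate trivially, and would contain three bad
elements.

Any basis of \(U\) made of good elements has independent classes. It remains
to arrange (ii) when \(U\neq W\). If the first coordinate has rank at least
two on \(U\), it takes at least three nonzero values on \(W\setminus U\),
and one of them is not a root of \(g_{\bfs}\). Otherwise there are two good
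elements whose quadratics differ by a nonzero constant. For any bad
\(\bfs'\notin U\), one of them satisfies (ii).

\emph{The case \(W_0\neq0\).} Choose \(\bfs\) with \(s_1\neq0\), and with
\(D(\bfs)\neq0\) if possible. Scale so that \(s_1=1\). Write
\(W_0=\{(0,0)\}\times\mathcal B\). The map \(\kappa\) identifies
\(\bfs+W_0\) with a coset \(\mathcal K\) of \(\mathcal B\). With
\(g=g_{\bfs}(x)\), the corresponding classes are
\[
 1+\frac{(g^2+g+\kappa)^3}{g^5}
 =\frac{\kappa^3}{g^5}+\frac{\kappa^2}{g^4}+\frac{\kappa^2+\kappa}{g^3}
 +O(g^{-2}).
\]
A relation among them requires
\begin{equation}\label{eq:relation}
 \sum\kappa\in\{0,1\},\qquad\sum\kappa^3=0.
\end{equation}

Suppose that \(D(\bfs)\neq0\). Choose a hyperplane
\(\mathcal B'\subset\mathcal B\) with \(1\notin\mathcal B'\), and a basis
\((\beta_j)\) of it. Choose \(\kappa_0\in\mathcal K\setminus\mathcal B'\),
taking \(\kappa_0=1\) if \(1\in\mathcal K\). The values
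\(\kappa_0,\kappa_0+\beta_j\) are linearly independent, and only the subset
\(\{\kappa_0\}\) can sum to \(1\). So no nonempty subset
satisfies~\eqref{eq:relation}. Replace \(\bfs\) by the element with value
\(\kappa_0\), and add good lifts of a basis of
\(W/(W_0+\langle\bfs\rangle)\). Such lifts exist because we may add \(\bfs\)
and pure elements. The distinct edges form a forest, and a forest with at
least two edges has at least two leaf edges. Hence the classes remain
independent, and (i) holds.

Otherwise \(D\) vanishes on every element with nonzero first coordinate.
This forces \(W=\langle\bfs\rangle+W_0\), so \(|\mathcal K|\geq4\). Since
\(g_{\bfs}\) splits, \(0\notin\mathcal K\). Use the values
\(\kappa_0,\kappa_0+\beta_j\) with \((\beta_j)\) a basis of \(\mathcal B\).
If \(1\in\mathcal K\), take \(\kappa_0=1\). If \(1\in\mathcal B\), take
\(\beta_1=1\) and \(\kappa_0\notin\F_4\). A subset with sum \(1\) then has
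\(\sum\kappa^3\) equal to \(1\) or \(\kappa_0^2+\kappa_0+1\). Again there is
no relation, and these elements span \(W\).
\end{proof}

\begin{proposition}[Nonzero first coordinate]\label{prop:nonzero}
If the first coordinate is not zero on \(W\), then \(W\) has a solution
curve.
\end{proposition}

\begin{proof}
Represent each element chosen in Lemma~\ref{lem:one} by the common locator
\(x\) and a completing triple. By Lemma~\ref{lem:regular}, these locators
generate a regular field \(K\). Each triple is determined by \(x\) up to
order, so we are done if the chosen elements span \(W\).

Otherwise let \(\bfs,\bfs'\) be as in the lemma, and consider the variety
\[
 \mathcal Y:\quad h(x_1)+h(x_2)+h(x_3)+h(x_4)=\bfs,\qquad x_1=x,
\]
which belongs to the family studied in~\cite{GV}. Since \(\bfs\) is good,
every point of \(\mathcal Y\) has distinct coordinates and
\(g_{\bfs}(x_1)\neq0\). For \(\kappa(\bfs)\neq0\), the completing cubic of
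\(\bfs+h(x)\) has Galois group \(S_3\) over
\(\Fb(x)\)~\cite[Proposition~3.3]{EZ}. Hence \(\mathcal Y\) is an absolutely
irreducible curve, \'etale over the \(x_1\)-line, on which \(S_4\) acts. Let
\(D_{ij},N_{ij},H_{ij}\) be the values of \(D,N,H\) at
\(\bfs'+h(x_i)+h(x_j)\). With \(a=s_1'\),
\begin{equation}\label{eq:Dij}
 D_{ij}=D(\bfs')+(x_i+x_j)(x_i+a)(x_j+a).
\end{equation}

We claim that \(H_{12}\) has a pole of odd order at a point of
\(\mathcal Y\). In case (i), any point with \(x_1=0\) will do. In case (ii),
put \(u=x_1+x_2\) and \(r=ux_1x_2\). Eliminating \(x_3,x_4\) shows that, over
\(u\notin\{0,1\}\), the curve \(\mathcal Y\) is an \'etale cover of
\[
 r^2+u(u+1)\bigl(r+D(\bfs)u^2+\kappa(\bfs)\bigr)+D(\bfs)^2u^2=0,
\]
and \(u\) is a local coordinate there. The equation \(D_{12}=0\) reads
\(r=D(\bfs')+au(u+a)\). Substitution gives a quartic
\[
 g_{\bfs}(a)(u^4+u^3)+\dots+D(\bfs')^2
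\]
with nonzero constant term. Its roots of odd multiplicity are even in number
and sum to \(1\). As \(a\neq0\), one of them lies outside \(\{0,1,a\}\), and
it gives a zero of \(D_{12}\) of odd order.

If \(N_{12}\) also vanished there, then \(h(g_{\bfs'})+h(x_1)+h(x_2)=h(y)\)
for some \(y\). The BCH bound and \(u\neq a\) would give
\(\{x_1,x_2\}=\{0,\gamma\}\) with \(g_{\bfs'}(\gamma)=0\). The representation
of \(\bfs\) by \(\gamma,x_3,x_4\) is unique, hence Galois stable. So
\(\bfs+\bfs'\) would be a single column, which is impossible in a reduced
space. This proves the claim.

Suppose that \(H_{12}\) has zero class over \(\Fb K\). Every quadratic
character of \(\operatorname{Gal}(\Fb K/\Fb(\mathcal Y))\) is a product of
sign characters. Hence the class of \(H_{12}\) over \(\Fb(\mathcal Y)\)
comes from \(\Fb(x_1)\). It is fixed by the permutations of \(x_2,x_3,x_4\)
and by the exchange of \(x_1,x_2\), so by all of \(S_4\). All six \(D_{ij}\)
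must then vanish at the point just found. For an index \(i\) with
\(x_i\neq a\), \eqref{eq:Dij} gives a quadratic with three distinct roots, a
contradiction.

By Lemma~\ref{lem:regular}, we can therefore represent \(\bfs'\) by
\(x_1,x_2\) and one more triple over a regular field. This uses \(3t+1\)
locators in total.
\end{proof}

\section{An algebraic proof for zero first coordinate}\label{sec:zero}

Now every element of \(W\) has the form \(\bfs=(0,\alpha(\bfs),\beta(\bfs))\).
We cover a three-dimensional subspace \(W_3\) by ten locators, and then add
one triple for each remaining basis element.

\subsection{Eleven locators and their curve}

Let \(\bfs_i=(0,a_i,b_i)\), \(1\leq i\leq3\), be a basis of \(W_3\). Below,
\(\{i,j,k\}=\{1,2,3\}\), while \(w\) ranges over \(\{0,1,2,3\}\). Choose
constants \(\alpha_w,\beta_w\) with \(\alpha_0+\alpha_i=a_i\) and
\(\beta_0+\beta_i=b_i\). For variables \(\eps_w\) with sum zero, put
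\[
 d_i=\eps_0+\eps_i,\qquad
 \prod_w(Y+\eps_w)=Y^4+\nu Y^2+\pi Y+\sigma,\qquad
 n_w=\frac\sigma{\eps_w}=\eps_w^3+\nu\eps_w+\pi.
\]
The \(d_i\) are the roots of \(Y^3+\nu Y+\pi\). We look for quadratics
\(g_w=Y^2+\eps_wY+y_w\) such that
\begin{equation}\label{eq:config}
 \bfs_i=h(g_0)+h(g_i)+h(d_j)+h(d_k)\qquad(i=1,2,3).
\end{equation}
This involves eleven locators. Translating all of them by \(d_1\)
preserves~\eqref{eq:config} and makes one of them zero, so ten remain.

\begin{lemma}[Symmetric form of the equations]\label{lem:sym}
Assume \(\sigma\neq0\). Then~\eqref{eq:config} holds if and only if there is
a \(\rho\) such that, with \(r_w=\rho+\alpha_w\), one has
\(\eps_wy_w=r_w+\pi+n_w\) and
\[
 \theta_w=r_w^2/\eps_w+r_w\eps_w^2+\sigma\eps_w+\beta_w
\]
does not depend on \(w\).
\end{lemma}

\begin{proof}
Define \(r_w\) by \(\eps_wy_w=r_w+\pi+n_w\). Then
\begin{align*}
 h(g_w)&=\bigl(\eps_w,\ r_w+\nu\eps_w,\
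 \theta_w+\beta_w+\nu^2\eps_w+\pi\eps_w^2\bigr),\\
 h(d_j)+h(d_k)&=\bigl(d_i,\ \nu d_i,\ \nu^2d_i+\pi d_i^2\bigr).
\end{align*}
So~\eqref{eq:config} says that \(r_0+r_i=a_i\) and \(\theta_0=\theta_i\).
\end{proof}

These conditions are symmetric in the four indices \(w\). With
\(m_i(Y)=a_iY^3+b_iY+a_i^2\), the equation \(\theta_0=\theta_i\) can be
rewritten as
\begin{equation}\label{eq:J}
 d_iJ_jJ_k=\eps_0m_i(\eps_i),\qquad\text{where }
 J_i=r_0+n_i=\eps_0g_0(d_i).
\end{equation}
When \(\sigma\pi\neq0\), the \(\theta_w\) are equal exactly when
\(\sum\theta_w\eps_w^l=0\) for \(l=0,1,2\). Put
\begin{align*}
 R&=\sum(\alpha_w^2+\alpha_w\eps_w^3+\beta_w\eps_w),&
 E&=\sigma\pi+\sum(\alpha_w^2\eps_w+\alpha_w\eps_w^4+\beta_w\eps_w^2),\\
 S&=\sum(\alpha_w\eps_w^2+\beta_w),&
 \Theta&=R^2+\pi\sum\alpha_w^2n_w+\sigma\pi S.
\end{align*}
The equation for \(l=1\) is \(\rho=R/\pi\). With this value,
\(\sum\theta_w\eps_w^2=E\) and \(\sigma\pi\sum\theta_w=\Theta\). We therefore
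study
\[
 \X=\{E=\Theta=0\}\subseteq\mathbb A^3,
\]
which is defined over \(F\) and does not depend on \(\alpha_0,\beta_0\).
Taking \(\alpha_0=\beta_0=0\) and \(f_i=m_i(\eps_i)/\eps_i\), we get
\(R=\sum f_i\eps_i\), and the equations of \(\X\) become
\begin{equation}\label{eq:short}
 \sigma\pi=\sum_if_i\eps_i^2,\qquad\sum_id_i^2f_jf_k=0.
\end{equation}

We write \(|\cdot|\) for the absolute value of a Laurent series field or of
a place; nonzero constants have absolute value one. Two local observations
will be used repeatedly.

\smallskip
\noindent\textbf{(L1)} At a Laurent series point with \(\sigma\pi\neq0\) and
\(\max|d_i|\geq1\), the quadratic \(g_w\) splits if
\(|\eps_w|=\max_{w'}|\eps_{w'}|>1\). Indeed, for \(w=0\), \eqref{eq:J} gives
\(|g_0(d_j)|\leq|\eps_0|\) for some \(j\), and Hensel's lemma applies.

\smallskip
\noindent\textbf{(L2)} Let \(F'\) be a finite field. Suppose that two
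equations in two unknowns over \(F'[[x]]\) have, modulo \(x\), an isolated
\(F'\)-solution of multiplicity two. By Weierstrass preparation, the
completed local ring is generated over \(F'[[x]]\) by a root of a monic
quadratic. If the solution does not lift to \(\Fb[[x]]\), this quadratic is
irreducible over \(\Fb((x))\). There is then a single geometric branch, and
its field is a Laurent series field over \(F'\).

\begin{lemma}[Three distant locators]\label{lem:spread}
Suppose that \(\X\) has a point over a Laurent series field \(K\) over \(F\)
at which it has dimension one, \(\sigma\pi\neq0\), and all \(g_w\) split. If
three of the eleven locators have mutual distances greater than one, then
\(W\) has a solution curve.
\end{lemma}

\begin{proof}
It suffices to represent any \(\bfs=(0,\alpha,\beta)\in F^3\) by these
locators \(x_1,x_2,x_3\) and a completing triple in \(K\). After a
translation, \(x_1+x_2+x_3=0\), so that all \(|x_i|>1\). Let
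\(g=\prod(Y+x_i)\), and let \(f\) be the completing cubic of \(\bfs+h(g)\).
Then \(f(x_i)=(\alpha x_i^3+\beta x_i+\alpha^2)/(\alpha+x_1x_2x_3)\), and
hence
\[
 \frac fg=1+\sum_i\frac{c_i}{Y+x_i},\qquad
 |c_i|\leq\Bigl|\frac{x_i}{x_jx_k}\Bigr|^2<1.
\]
By Hensel's lemma, \(f\) has a root in \(K\) close to each \(x_i\).
\end{proof}

\subsection{Spaces containing a pure syndrome}

\begin{proposition}\label{prop:pure}
If \(\alpha\) is not injective on \(W\), then \(W\) has a solution curve.
\end{proposition}

\begin{proof}
We can choose \(W_3\) and its basis so that \(a_1=0\), and either \(a_2=0\)
or \(a_2,a_3\) are independent over \(\F_2\). In each case we construct a
point as in Lemma~\ref{lem:spread}. It will be isolated among the solutions
with a given value of one coordinate, so \(\X\) has dimension one there.

\emph{The case \(a_1=a_2=0\).} Set \(\eps_3=T=x^{-2}\) and \(b=b_1+b_2\).
Since \(f_3\) is a square in \(F((x))\), there are units
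\(\gamma_1,\gamma_2\in F[[x]]\) with
\[
 \gamma_1^2=\frac{b_1}b\Bigl(1+\frac{b_2}{f_3}\Bigr),\qquad
 \gamma_2^2=\frac{b_2}b\Bigl(1+\frac{b_1}{f_3}\Bigr),\qquad
 \gamma_1+\gamma_2=1.
\]
The second equation in~\eqref{eq:short} says that \(d_1=\gamma_1d_3\) and
\(d_2=\gamma_2d_3\). With \(\eps_0=eT\) and \(\gamma=\gamma_1\gamma_2\), the
first becomes
\[
 e(1+e)^3\bigl((1+e)^2+e/\gamma\bigr)=e_0\bigl(1+O(e^2)\bigr),\qquad
 e_0=\frac{b^2f_3}{b_1b_2T^5}.
\]
Hensel's lemma gives a solution \(e=e_0(1+(1+1/\gamma)e_0+O(e_0^2))\). The
locators \(d_1,d_2,d_3\) have mutual distances \(|T|\), and \(g_1,g_2,g_3\)
split by (L1).

The splitting field of \(g_0\) has class \(J_3/\eps_0^3\). From
\(\pi J_3=R+\pi n_3=(b_1\eps_1d_2+b_2\eps_2d_1)/T\) we obtain
\[
 \frac{J_3}{\eps_0^3}=\frac b{e_0^3T^5}
 \Bigl(1+\frac{b_1\gamma_1+b_2\gamma_2}{b\gamma}\,e_0\Bigr)+O(1).
\]
If \(a_3\neq0\), this is \(c_4T^4+c_4(b_3/a_3)T^2+c_1T+O(1)\), where the
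constants \(c_4\neq0\) and \(c_1\) do not depend on \(b_3\). Its polar part
is equivalent to \((c_4^{1/4}+(c_4b_3/a_3)^{1/2}+c_1)T\). If \(a_3=0\), the
class is \(c_{10}T^{10}+c_5T^5+O(1)\), and \(c_{10}=c_5^2\) exactly when
\(bb_3=b_1b_2\). In both cases the class is ramified for all but at most one
value of \(b_3\). We avoid that value by replacing \(\bfs_3\) with
\(\bfs_3+\bfs_1\) if necessary. Then \(g_0\) splits in a totally ramified
extension of \(F((x))\), as required.

\emph{The case \(a_1=0\), \(a_2a_3(a_2+a_3)\neq0\).} Set
\[
 \eps_2=T=c_0x^{-3},\qquad d_1=ux^2,\qquad d_2=vx^{-1},\qquad
 c_0^2=\frac{b_1}{a_2a_3(a_2+a_3)}.
\]
The second equation in~\eqref{eq:short} is
\begin{equation}\label{eq:square}
 b_1(d_2/d_1)^2=f_2(f_3+b_1)/(f_2+f_3),
\end{equation}
and the system takes the form
\[
 uv^2=a_2+a_3+O(x^3),\qquad (a_2+a_3)^2v^2=u^2+O(x^6).
\]
Modulo \(x\), the solution \((u,v)=(a_2+a_3,1)\) has multiplicity two.

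Suppose that it lifts to \(\Fb[[x]]\). Then \(u=a_2+a_3+O(x^3)\), so the
derivative of \(d_1\) is \(O(x^4)\). Hence \(f_2'=a_2^2T'/T^2\) and
\(f_3'=a_3^2(T'/T^2)(1+O(x^8))\). The logarithmic derivative of the right
side of~\eqref{eq:square} is \(T'/T^2\) times
\[
 \frac{a_2^2}{f_2}+\frac{a_3^2}{f_3+b_1}+\frac{(a_2+a_3)^2}{f_2+f_3}
 +O(x^{14})=\frac{b_1}{T^4}+O(x^{14})\neq0.
\]
This is impossible, because the left side is a square.

By (L2) we get a point over a Laurent series field over \(F\), and all
\(g_w\) split by (L1). The three distant locators are \(d_1\), \(d_2\), and a
root of \(g_0\) of absolute value at least \(|T|\).
\end{proof}

\subsection{Independent third power sums}

For the rest of this section, \(\alpha\) is injective on \(W\). Write
\(a=(a_1,a_2,a_3)\) and \(b=(b_1,b_2,b_3)\), and take powers of vectors
coordinatewise. The Moore determinant \(\det(a,a^2,a^4)\) is nonzero. Let
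\(\Delta\) be a cube root of it, chosen in \(F\) if possible, so that
\(F'=F(\Delta)\) has degree one or three. Define \(Q\in F'^3\) by
\(Q^2=(a\times a^2)/\Delta\). Then
\[
 Q\times Q^2=a,\qquad\det(Q,Q^2,Q^4)=\Delta,
\]
and the first equation determines \(Q\) up to a cube root of unity. Put
\[
 Q_0=Q_1+Q_2+Q_3,\qquad\prod_w(Y+Q_w)=Y^4+AY^2+BY+C,
\]
so that \(BC=\Delta\). We may take
\[
 \alpha_w=C/Q_w,\qquad
 \beta_w=\lambda_0\alpha_w+C\lambda_1Q_w+C\lambda_2Q_w^2,
\]
where \(B\lambda_0=b_1+b_2+b_3\), \(\Delta\lambda_1=b\cdot Q^2\), and
\(\Delta\lambda_2=b\cdot Q\). In particular,
\begin{equation}\label{eq:cube}
 \lambda_1^3=\det(b,a,a^2)^3/\det(a,a^2,a^4)^2.
\end{equation}

Under a change of basis of \(W_3\), the vector \(Q\) transforms
contragrediently, and \(\Delta,\lambda_1,\lambda_2\) do not change. The
quantities \(B\), \(AB\), and \(B\lambda_0\) are the coordinate sums of
\(a\), \(Q\times Q^4\), and \(b\). They are thus additive functions of
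\(\bfs_*=\bfs_1+\bfs_2+\bfs_3\), which can be any nonzero element of
\(W_3\).

Introduce coordinates \(c,\tau,z\) by
\[
 \eps_w=c+\tau Q_w+zQ_w^2,
\]
and put \(\lambda=\lambda_0+A\lambda_1+B\lambda_2\) and
\begin{align*}
 P&=\tau^3+A\tau z^2+Bz^3,&p&=P+1,\\
 \Xi&=\tau+\lambda_1\tau^2+(\nu+\lambda)z^2,&
 \mu&=\Xi+c(\lambda_1z+\lambda_2\tau),\\
 V&=cz+\tau^2+\sqrt{\lambda_1}\,\tau+\sqrt\lambda\,z+(A+\sqrt C)z^2,&
 \Omega&=PV^2+Cz^4.
\end{align*}
Let \(L=\sum\alpha_w^2\eps_w=B(Bc+C\tau)\). For a vector \(f=(f_w)\), let
\([f]\) be the determinant with rows \((f_w)\), \((1)\), \((r_w+n_w)\), and
\((r_wn_w)\).

\begin{lemma}[Identities]\label{lem:id}
One has \(\pi=BP\), \(\nu=A\tau^2+B\tau z+A^2z^2\), and
\begin{align}
 \sigma&=c^4+\nu c^2+BPc+C(\tau P+Cz^4),\notag\\
 E/B&=p(\sigma+Bc)+(\nu+\lambda_0)c^2+C\Xi,\label{eq:E}\\
 c^2\Theta&\equiv B^2C(C\mu^2+\sigma\Omega)\pmod E.\label{eq:Theta}
\end{align}
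On \(\X\), where \(\sigma\pi\neq0\), one has \([\alpha]=B^2C\sigma z^2\),
\([\eps]=B^2C\mu\), and
\begin{equation}\label{eq:diff}
 \sigma^2z^4\,d\pi=\mu^2\,dL.
\end{equation}
On a curve in \(\X\) on which \(\sigma\pi z\not\equiv0\), there is a
differential \(\omega\) with \(\sum f_w^2\,d\eps_w=[f]^2\omega\) for every
\(f\). Moreover, on that curve \(\Jac(L,E,\Theta)=\pi[\alpha]^2/\sigma\) and
\(\Jac(\pi,E,\Theta)=\pi[\eps]^2/\sigma\), the Jacobians being taken in
\(\eps_1,\eps_2,\eps_3\).
\end{lemma}

The proof is in Appendix~\ref{app:id}. In the chart \(x=1/c\), the equations
of \(\X\) are
\begin{equation}\label{eq:chart}
 x^4E=0,\qquad x^6(C\mu^2+\sigma\Omega)=0.
\end{equation}
Modulo \(x\) they reduce to \(P=1\) and \(z^2=0\). This gives three solutions
of multiplicity two, with \(z=0\) and \(\tau^3=1\). We call them the
\emph{axial points}, and we call the places above them axial as well. Say
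that a basis of \(W_3\) is \emph{admissible} if the axial point with
\(\tau=1\) does not lift to \(\Fb[[x]]\).

\begin{lemma}[Admissible bases]\label{lem:branch}
An admissible basis exists. If \(\lambda_2\neq0\), every basis is admissible.
\end{lemma}

This is proved in Appendix~\ref{app:branch}.

\begin{lemma}[Choice of basis]\label{lem:basis}
If \(\Delta\notin F\), there is an admissible basis for which \(\Omega\neq0\)
at every point of \(\X\) with \(z=0\) and \(\tau\neq0\).
\end{lemma}

\begin{proof}
By~\eqref{eq:cube}, \(\lambda_1^3\neq1\). On \(z=0\) we have
\(\Omega=\tau^5(\tau^2+\lambda_1)\). At a point violating the conclusion,
\(\tau^2=\lambda_1\), and \(\mu=0\) by~\eqref{eq:Theta}. Hence
\(\lambda_2c=p=1+\tau^3\neq0\). If \(\lambda_2=0\), there is no such point.
Otherwise every basis is admissible, and \(\tau,c,p\) do not depend on the
basis. The equation \(E=0\) at the point reads
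\[
 pc^4B+c^2(\tau^5AB+B\lambda_0)+p^2cB^2=p^2\tau\Delta.
\]
The left side is additive in \(\bfs_*\) and the right side is a nonzero
constant. So the equation fails for some nonzero \(\bfs_*\).
\end{proof}

Fix an admissible basis, chosen as in Lemma~\ref{lem:basis} if
\(\Delta\notin F\). By (L2), the axial point with \(\tau=1\) has a single
branch, which is rational over \(F'\). Let \(\Gamma\) be the geometric
component of \(\X\) containing this branch. It is a curve on which
\(\sigma\pi\not\equiv0\). Also \(z\not\equiv0\), since otherwise Hensel's
lemma applied to \(x^4E=0\) would give \(\tau\in\Fb[[x]]\).

At a place of \(\Gamma\), put \(T=\max|\eps_w|\). The place is
\emph{finite} if \(T\leq1\).

\begin{lemma}[The other places at infinity]\label{lem:infinity}
At a place that is neither finite nor axial, \(|\pi|\geq T^2\) and
\(\min|\eps_w|<T\).
\end{lemma}

\begin{proof}
Since the place is not axial, \(M=\max|d_i|>1\). Suppose that some \(d_i\),
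say \(d_1\), has \(|d_1|<1\). The double transpositions of the indices \(w\)
fix every \(d_i\), so we may use them to reorder the \(\eps_w\).

If all \(|\eps_w|>1\), assume \(|\eps_2|\leq|\eps_1|\). In the equation
\(\sum d_i^2/f_i=0\), the last two terms have sum asymptotic to
\((d_2/\eps_2)^2(1/a_2+1/a_3)\). This dominates the first term, a
contradiction. Otherwise assume \(|\eps_0|\leq1\). Then \(|\eps_1|\leq1\) and
\(|\sigma\pi|<T^4\). But \(\sum f_i\eps_i^2\) is asymptotic to
\((a_2+a_3)\eps_2^4\), which contradicts~\eqref{eq:short}.

Hence \(|\pi|\geq M^2>1\). Since \(|\sigma\pi|\leq T^4\), some
\(|\eps_w|\) is less than \(T\), and so \(M=T\).
\end{proof}

\subsection{The residue argument}

We use Rosenlicht duality~\cite[Chapter~IV, \S3]{Serre} in the following
form. Let \(\mathcal O\) be the completed local ring of a reduced complete
intersection curve \(E_1=E_2=0\) at a point with one branch. Put
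\(\omega_0=df/\Jac(f,E_1,E_2)\), which does not depend on the separating
function \(f\). A differential \(\eta\) lies in \(\mathcal O\omega_0\) if and
only if \(g\eta\) has residue zero for all \(g\in\mathcal O\).

\begin{proposition}[Field of definition]\label{prop:residue}
The curve \(\Gamma\) is defined over \(F\), and the splitting field \(K\) of
\(g_0g_1g_2g_3\) over \(F(\Gamma)\) is regular over \(F\).
\end{proposition}

\begin{proof}
The second assertion follows from the first. Indeed, by (L1) the field \(K\)
embeds in a Laurent series field over \(F'\). The degree of its constant
field over \(F\) therefore divides both \(3\) and a power of \(2\).

The first assertion is clear if \(\Delta\in F\). Otherwise Frobenius permutes
the three axial points cyclically, and each has one branch. If \(\Gamma\) is
not defined over \(F\), it contains just one of these branches. We contradict
the residue theorem by showing that
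\[
 \eta=\frac{\rho\,dL}{z^3}=B^4C^2\rho z\sigma^2\omega
\]
has nonzero residue on that branch and no pole elsewhere.

For a local parameter \(y\), put \(|f\,dy/y|=|f|\). Then \(|df|\leq|f|\), and
a differential is regular exactly when its absolute value is less than one.
Row operations in the determinant of Lemma~\ref{lem:id} give
\begin{equation}\label{eq:minor}
 d\eps_k=M_k^2\,\omega,\qquad
 M_k=(a_i+n_0+n_i)a_jJ_j+(a_j+n_0+n_j)a_iJ_i.
\end{equation}

\emph{The axial branch.} By Lemma~\ref{lem:id}, the generator \(\omega_0\)
for the equations~\eqref{eq:chart} in \(x,\tau,z\) is a constant multiple of
\(x^{-6}\sigma\omega/\pi\). The functions \(\pi\), \(x^4\sigma\), and
\(x^3\rho=x^3R/\pi\) are units of \(\mathcal O\). So \(\eta\) is a unit times
\(z\omega_0/x\). Since \(\mathcal O/x\mathcal O=\Fb[z]/(z^2)\), we have
\(\eta\notin\mathcal O\omega_0\), while \(g\eta\in\mathcal O\omega_0\) for
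every nonunit \(g\). By duality, the residue of \(\eta\) is not zero.

\emph{Finite places where some \(d_i\) is a unit.} Here \(\rho\) is regular
by~\eqref{eq:J}. If \(z\) is a unit, \(\eta\) is regular. If \(z\) vanishes,
then \(\Omega\) is a unit by Lemma~\ref{lem:basis}, and
\(dL/z^4=C\sigma\,d\pi/\Omega\) is regular.

\emph{Finite places with \(\delta=\max|d_i|<1\).} All \(\eps_w\) take a
common value \(\epsilon\), which is nonzero because \(\Theta(0)=B^4\).
By~\eqref{eq:E}, \(|c^4+\lambda_0c^2+Bc|\leq\delta\). This polynomial is
separable, so \(|\eps_w+\epsilon|\leq\delta\).

Suppose that \(m_i(\epsilon)=0\) for all \(i\). The roots of \(m_i\) have sum
zero and product \(a_i\), so these cubics have at most one common root, and
\(\epsilon\in F\). Every \(\bfs\in W_3\) then equals
\(h(\epsilon)+h(Y^2+\epsilon Y+\alpha(\bfs)/\epsilon)\). The quadratic splits
for all \(\bfs\) in some plane, and five columns cover that plane. This is
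excluded because \(W\) is reduced.

Hence some \(m_i(\epsilon)\neq0\), and~\eqref{eq:J} gives
\(|\rho|=\delta^{-1/2}\). As \(n_0+n_i=\eps_j\eps_kd_i\), we get
\[
 \bigl|M_k+\epsilon^2\rho(a_jd_i+a_id_j)\bigr|\leq\delta.
\]
Because \(\sum d_i=0\) and \(\sum a_i\neq0\), some \(k\) has
\(|M_k|=\delta^{1/2}\). Then \(|\omega|\leq1\) and
\(|\eta|\leq|\rho z|\leq\delta^{1/2}\).

\emph{The remaining places at infinity.} By Lemma~\ref{lem:infinity},
\(|\rho|=|R/\pi|\leq T\). If \(|z|=T\), then \(|\eta|\leq T^{-1}\).

Suppose that \(|z|<T\), and renumber so that \(|\eps_0|<T\). Then
\(|\tau|=T\), and both \(\eps_i\) and \(d_i\) are asymptotic to
\(\tau(Q_0+Q_i)\). The two equations~\eqref{eq:short} give
\(|\eps_0|\leq T^{-2}\) and \(\sum1/a_i=0\). The latter means that
\(AQ_0=B\), and it implies that \(a_i(Q_0+Q_i)^2=AC/Q_0\) for every \(i\).
By~\eqref{eq:J}, the \(J_i\) are asymptotic to one another, and
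\(|J_i|^2=|\eps_0|T^2\). Since \(|n_0|=T^3\) and \(|n_i|\leq1\),
\eqref{eq:minor} gives \(|M_k|^2=|\eps_0|T^8\). Therefore
\(|\sigma^2\omega|\leq|\eps_0|/T\leq T^{-3}\), and \(|\eta|<1\).
\end{proof}

\subsection{From three syndromes to all of \texorpdfstring{\(W\)}{W}}

\begin{proposition}\label{prop:injective}
If \(\alpha\) is injective on \(W\), then \(W\) has a solution curve.
\end{proposition}

\begin{proof}
For \(t=3\) this is Proposition~\ref{prop:residue}, so let \(t\geq4\).

We first choose \(W_3\) with \(\lambda_1^3\neq1\). For a four-dimensional
\(W_4\subseteq W\), the determinants \(\det(b,a,a^2)\) and
\(\det(a,a^2,a^4)\) define additive functions \(\phi\) and \(\psi\) on
\(\bigwedge^3W_4\). The nonzero elements of this space correspond to the
hyperplanes of \(W_4\), and \(\psi\) is injective. If \(\phi^3=\psi^2\)
everywhere, then \(\phi\) is injective and cubing is additive on its image,
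which is impossible. So~\eqref{eq:cube} gives a suitable \(W_3\).

On the chosen axial branch, \(\Omega=C\mu^2/\sigma\) vanishes. Hence \(cz\)
takes the nonzero value \(\sqrt{1+\lambda_1}\). If \(\lambda_2\neq0\), then
\(\mu\) has a pole there; otherwise \(\mu^2\) takes the value
\(1+\lambda_1^3\). Thus \(\mu\), \(\Omega\), and \(d\pi\) are not identically
zero on \(\Gamma\).

We shall represent each further syndrome \(\bfs\) by \(d_1,d_2,d_3\) and a
completing triple. The class of its cubic is
\begin{equation}\label{eq:class}
 1+\frac{(\pi\nu+\beta(\bfs))^3}{(\pi+\alpha(\bfs))^5}.
\end{equation}
We claim that every coset \(\mathcal S\neq W_3\) of \(W_3\) in \(W\) contains
an \(\bfs\) for which~\eqref{eq:class} has a pole of odd order at a finite
place with \(\sigma\neq0\).

Interpolation by an additive polynomial plus a constant gives a polynomial
\(\Lambda\) of degree at most four with \(\Lambda(\alpha(\bfs))=\beta(\bfs)\)
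on \(\mathcal S\). Put
\[
 \Pi=\prod_{\bfs\in\mathcal S}(\pi+\alpha(\bfs)),\qquad
 G=\pi\nu+\Lambda(\pi),\qquad
 \Psi=\pi\sigma\Bigl(\frac{\Omega G}\Pi\Bigr)^2
 =C\pi\mu^2\Omega\Bigl(\frac G\Pi\Bigr)^2.
\]
On the chosen axial branch, \(G=\text{const}+B^2z+O(x^2)\) and \(|z|=|x|\).
So \(\Psi\not\equiv0\).

The function \(\Psi\) has no pole at infinity. At an axial place, \(\pi\)
takes the value \(B\in\alpha(W_3)\), so \(\Pi\) is a unit; also
\(|\mu|\leq T\) and \(|\Omega|\leq T^{-2}\). At the other infinite places,
Lemma~\ref{lem:infinity} gives \(|\mu|\leq|\pi|^2\), \(|\Omega|\leq|\pi|^3\),
and \(|G/\Pi|\leq|\pi|^{-4}\). On the other hand, \(\pi\) has a zero, which
is necessarily finite, and \(\Psi\) vanishes there. So \(\Psi\) must have a
pole at a finite place. At that place \(\pi+\alpha(\bfs)\) has order
\(l>0\) for exactly one \(\bfs\in\mathcal S\), and \(\pi\) is a unit.

At a finite place, a Jacobian determinant of equations of a curve is
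divisible by the different of the corresponding separable
projection; this is the inclusion of the K\"ahler different in the Dedekind
different~\cite[\S10]{Kunz}. Since \(\Jac(\pi,E,\Theta)\) is a constant
multiple of \(\pi\Omega\), we obtain
\[
 \ord\Omega\geq\ord d\pi\geq l-1.
\]
As \(\Psi\) has a pole, both inequalities are equalities, \(G\) is a unit,
and \(\ord\sigma\leq1\). In characteristic two \(\ord d\pi\) is even, so
\(l\) is odd. Also \(\sigma\Omega=C\mu^2\) shows that \(\ord\sigma\) is even,
hence zero. This proves the claim.

Apply the claim to each element of a basis of \(W/W_3\). The resulting
syndromes have distinct values of \(\alpha\). At the place attached to one of
them, the classes~\eqref{eq:class} of the others are therefore regular. So
are the classes \(y_w/\eps_w^2\) of the \(g_w\), because \(\sigma\pi\) is a
unit. Hence the \(t-3\) classes are independent over \(\Fb K\). By
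Lemma~\ref{lem:regular}, all \(10+3(t-3)\) locators lie in a regular
extension of \(F\). They are determined up to finitely many choices by the
point of \(\Gamma\), so they define a solution curve.
\end{proof}

\section{Proof of the main theorem and outlook}\label{sec:end}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use induction on \(t\). Since \(R_1(C_m)=5\) and
\(R_2(C_m)=8\)~\cite[Theorem~1.2]{EZ}, we may assume that
\(R_j(C_m)\leq3j+2\) for all \(j<t\). It suffices to consider a space \(W\)
of dimension \(t\).

If \(W\) is not reduced, some subspace of dimension \(j\geq1\) is covered by
\(3j-1\) columns. Covering a complement separately gives
\[
 d(W)\leq(3j-1)+3(t-j)+2=3t+1.
\]
If \(W\) is reduced, one of Propositions~\ref{prop:nonzero},
\ref{prop:pure}, and~\ref{prop:injective} provides a solution curve, and
Lemma~\ref{lem:count} gives the same bound.

Finally, \(2^{47}>15^{12}\), and \(R_3(C_m)\geq10\) for \(m\geq5\)
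by~\cite[Proposition~2.1]{BZ}.
\end{proof}

For \(t\geq4\) we have not determined the radius. The counting bound
of~\cite[Proposition~2.2]{XYZ} and Theorem~\ref{thm:main} leave the two
values \(3t\) and \(3t+1\) once \(2^m\geq15^{4t}\) and
\(2^m>2^{t(3t-1)}/(3t-1)!\). The threshold \(47\) enters only through the
degree estimate in Lemma~\ref{lem:count}, so better genus bounds for the
solution curves would lower it. The third radius for \(m<47\) is not settled
here.

\appendix

\section{The identities on the curve}\label{app:id}

\begin{proof}[Proof of Lemma~\ref{lem:id}]
The power sums of the \(Q_w\) with exponents \(-1,0,1,\dots,7\) are
\[
 B/C,\quad0,\quad0,\quad0,\quad B,\quad0,\quad AB,\quad B^2,\quad(A^2+C)B.
\]
Expanding \(\prod(Y+\eps_w)\) and using \(\pi=\sum\eps_w^3\) gives the
formulas for \(\pi,\nu,\sigma\). Omitting the index \(w\), we also get
\begin{gather*}
 \sum\alpha=B,\qquad\sum\alpha\eps=Bc,\qquad S=B(c^2+Cz^2+\lambda_0),\qquad
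 \sum\beta\eps=B(\lambda_0c+C\lambda_1z+C\lambda_2\tau),\\
 \sum\alpha\eps^4=B\bigl(c^4+C\tau^4+C(A^2+C)z^4\bigr),\qquad
 \sum\beta\eps^2=B(\lambda_0c^2+C\lambda_1\tau^2+C\lambda z^2).
\end{gather*}
Adding the last two sums to \(L+\sigma\pi\) yields~\eqref{eq:E}.

Row operations, followed by multiplication of column \(w\) by \(\eps_w\),
give
\[
 [\alpha]=\det(\alpha,1,n,\alpha n)=\sigma\det(\alpha\eps,\eps,1,\alpha)
 =C\sigma z^2\det(Q,Q^2,1,\alpha)=B^2C\sigma z^2.
\]
To compute \([\eps]\), multiply its matrix by the Vandermonde matrix of the
\(\eps_w\), which has determinant \(\pi^2\). The rows \(1\) and \(\eps\)
become \((0,0,0,\pi)\) and \((0,0,\pi,0)\). Therefore
\[
 [\eps]=\sum(r+n)\sum rn\eps+\sum(r+n)\eps\sum rn
 =B^2p\sigma+Bc\Bigl(R+\sum\alpha n\Bigr).
\]
Since \(R+\sum\alpha n=B^2p+\sum\beta\eps+B\nu c\), the polynomial on the
right equals \(B^2C\mu+BE\). Square it, and use the definition of \(\Theta\)
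together with \(n_w(n_w+\pi)=\sigma(\eps_w^2+\nu)\). This gives
\[
 B^4C^2\mu^2\equiv B^2c^2\Theta
 +B^4\sigma\bigl(p^2\sigma+pc^4+(PCz^2+P\lambda_0+\nu)c^2\bigr)\pmod E.
\]
Adding \(PE/B\) to the last bracket turns it into
\(CP(c^2z^2+\Xi)+Cp(\tau P+Cz^4)=C\Omega\). This proves~\eqref{eq:Theta}.

We have \(d\pi=\sum\eps_w^2\,d\eps_w\) and
\(d(\sigma\pi)=\sum n_w^2\,d\eps_w\). As \(\sum d\eps_w=0\), at points of
\(\X\) with \(\sigma\pi\neq0\) we obtain
\[
 dE=\sum(r_w+n_w)^2d\eps_w,\qquad
 d\Theta=\sigma\pi\,d\sum\theta_w=\frac\pi\sigma\sum(r_wn_w)^2d\eps_w.
\]
Cramer's rule now gives the Jacobians, the differential \(\omega\), and the
relation \([\alpha]^2d\pi=[\eps]^2dL\), which is~\eqref{eq:diff}.
\end{proof}

\section{Ramification at the axial point}\label{app:branch}

\begin{proof}[Proof of Lemma~\ref{lem:branch}]
Suppose that, for some basis, the axial point lifts to
\(\tau,z\in\Fb[[x]]\). Then \(z=O(x)\), and~\eqref{eq:E} gives
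\(p=(A+\lambda_0)x^2+O(x^3)\). Thus \(d\pi=O(x^2)\,dx\), while \(dL\) has a
double pole. By~\eqref{eq:diff},
\begin{equation}\label{eq:mu}
 \mu=O(z^2/x^2).
\end{equation}
In particular \(\mu\) has no pole, so \(\lambda_2=0\). This proves the second
assertion. From now on let \(\lambda_2=0\).

\emph{The case \(\lambda_1=1\).} If \(\lambda=0\), then \(b\) and
\(Q\times Q^4\) have the same products with \(Q\), \(Q^2\), and \((1,1,1)\),
so they are equal. The seven locators \(Q\cdot v\), with
\(0\neq v\in\F_2^3\), then cover \(W_3\), and \(W\) is not reduced. Hence
\(\lambda\neq0\).

For a lift, \(PV^2=C\mu^2/\sigma+Cz^4\) and~\eqref{eq:mu} give \(V=O(z^2)\).
It follows that \(cz=\tau^2+\tau+O(z)\) and \(\mu=\sqrt\lambda\,z+O(z^2)\).
Since \(\tau+1=\lambda x^2+O(x^3)+O(z^2)\), both \(z\) and \(\mu\) have order
exactly three. This contradicts~\eqref{eq:mu}.

\emph{The case \(\lambda_1\neq1\).} Suppose that every basis admits a lift.
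We compare the lifts for two bases.

First fix one basis. By (L1) and~\eqref{eq:J}, each \(g_w\) has one root in
\(\Fb[[x]]\) and one root with a simple pole. Label each locator by its
coefficient vector \(v\in\F_2^3\) in~\eqref{eq:config}. The seven locators
without a pole have distinct nonzero labels; call them \(x_v\). Translate so
that \(\sum x_v=0\). Change the parameter \(x\) so that the remaining root of
\(g_0\) is \(x^{-1}\), and write the remaining root of \(g_i\) as
\(x^{-1}+e_i\). With \(e=(e_1,e_2,e_3)\), equation~\eqref{eq:config} becomes
\begin{equation}\label{eq:seven}
\begin{aligned}
 \sum x_vv&=e,\\
 \sum x_v^3v&=a+x^{-2}e+x^{-1}e^2+e^3,\\
 \sum x_v^5v&=b+x^{-4}e+x^{-1}e^4+e^5.
\end{aligned}
\end{equation}
The first and third equations give \(e=O(x^4)\). The solutions of
\(\sum x_v=0\) and \(\sum x_vv=0\) are the linear functions of \(v\). Hence
\(x_v=\widetilde Q\cdot v+O(x^4)\) for some
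\(\widetilde Q\in\Fb[[x]]^3\). At \(x=0\) we have
\(\widetilde Q\times\widetilde Q^2=a\) and
\(\widetilde Q_j+\widetilde Q_k=d_i=Q_j+Q_k\), so \(\widetilde Q(0)=Q\).

Put \(\hat b=b+Q\times Q^4\). Then
\(\widetilde Q\times\widetilde Q^2=a+x^2\hat b+O(x^3)\). Compare the
coefficients of \(x\), and take the product of the coefficients of \(x^2\)
with \(Q^2\). Together with the third equation of~\eqref{eq:seven}, this
gives
\begin{equation}\label{eq:first}
 \widetilde Q=Q+\zeta xQ^2+O(x^2),\qquad
 e=x^4\bigl(\hat b+\zeta xa^2+O(x^2)\bigr),\qquad
 \zeta^2=\frac{\hat b\cdot Q^2}\Delta=1+\lambda_1\neq0.
\end{equation}

Normalize a lift for a second basis in the same way, and express its labels
in the first basis. It has locators \(x_v'\), \(x^{-1}\), and
\(x^{-1}+e_i'\). Let \(v_i\) and \(v_i'\) be the labels of \(x^{-1}+e_i\) and
\(x^{-1}+e_i'\), and put \(e'=\sum e_i'v_i'\). Then \(x_v'\) and \(e'\)
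satisfy~\eqref{eq:seven}, with errors \(O(x^{12})\) in the second equation
and \(O(x^{20})\) in the third.

Put \(\delta_v=x_v+x_v'\) and \(l=\min(6,\min_v\ord\delta_v)\geq1\). The
third equation gives \(e+e'=O(x^{l+4})\). So the coefficients
\(\delta_v^0\) of \(x^l\) in \(\delta_v\) satisfy
\[
 \sum\delta_v^0=0,\qquad\sum\delta_v^0v=0,\qquad
 \sum(Q\cdot v)^2\delta_v^0v=0.
\]
The first two conditions say that \(\delta_v^0=u\cdot v\) for a vector \(u\),
and the third says that \(u\times Q^2=0\). Thus
\(\delta_v^0=\gamma(Q\cdot v)^2\) for a constant \(\gamma\), which is nonzero
if \(l<6\).

Consider the polynomials
\[
 \Phi_v(Y)=Y\bigl((\widetilde Q\cdot v)(Y+\widetilde Q\cdot v)(1+xY)\bigr)^2.
\]
They are combinations of \(Y,Y^3,Y^5\) with coefficients additive in \(v\).
The sum of \(\Phi_v\) over the labelled locators therefore depends only on
the syndromes, and is the same for both lifts. Put
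\(\varphi_v=\widetilde Q\cdot v+x(\widetilde Q\cdot v)^2\), which is additive
in \(v\). For \(y\in\Fb[[x]]\),
\begin{align*}
 \Phi_v(\widetilde Q\cdot v+y)&=
 (\widetilde Q\cdot v+y)\bigl(\varphi_vy+x(\widetilde Q\cdot v)y^2\bigr)^2,\\
 \Phi_v(x^{-1}+y)&=
 (x^{-1}+y)\bigl(\varphi_vy+x(\widetilde Q\cdot v)y^2\bigr)^2.
\end{align*}
Equate the two sums. Using \(x_v+\widetilde Q\cdot v=O(x^4)\) and
\(e+e'=O(x^{l+4})\), we obtain
\begin{equation}\label{eq:compare}
 \sum_v(\widetilde Q\cdot v)(\varphi_v\delta_v)^2
 =\sum_i\varphi_{v_i}^2e_i^3+\sum_i\varphi_{v_i'}^2e_i'^3
 +O\bigl(x^{\min(3l,\,l+8)}\bigr).
\end{equation}
The coefficient of \(x^{2l}\) on the left is
\(\gamma^2\sum(Q\cdot v)^7=\gamma^2\Delta\), while both sums on the right are
\(O(x^{12})\). Hence \(l=6\), and the error term is \(O(x^{14})\).

The coefficient of \(x^{13}\) on the left of~\eqref{eq:compare} is
\(\zeta\gamma^2\sum(Q\cdot v)^8=0\). By~\eqref{eq:first}, each sum on the
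right contributes \(\zeta(\sum_iQ_ia_i\hat b_i)^2\), evaluated in its own
basis. So \(\sum_iQ_ia_i\hat b_i\) does not depend on the basis. Replacing
\(\bfs_i\) by \(\bfs_i+\bfs_j\) changes this quantity by
\(Q_i(a_i\hat b_j+a_j\hat b_i)\). It follows that \(\hat b\) is a multiple of
\(a=Q\times Q^2\). Then \(\hat b\cdot Q^2=0\), which
contradicts~\eqref{eq:first}.
\end{proof}

\end{document}
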